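# Static weights reproduce critical branching avalanches up to nearly quadratic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully connected branching network of $N$ neurons, coalescence ends the power law of avalanche sizes at order $N$. Activity-dependent weights are known to move this cutoff to $N^2$. We prove that fixed weights can do nearly as well. For $N^{-1/2}\ln^C N\le\epsilon\le1$, with $C$ an absolute constant, we construct a directed network with static weights at most $\epsilon/2$ and total input weight at most $1+\epsilon$ per neuron. As $N\to\infty$, avalanches started at a random neuron have the size tail, duration tail and coarse-grained time course of a critical branching process, up to duration $\epsilon N/\ln^C N$ and the square of this in size. The range is optimal up to logarithms: in any static network with weights at most $1/2$ and branching parameter at most $1+\epsilon$, the duration law ends by order $\epsilon N+\sqrt{N\ln N}$.

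---

Neural activity often comes in avalanches whose sizes and durations span several orders of magnitude [1]. The usual reference for their statistics is the critical branching process [2]. It predicts the exponents $3/2$ for size and $2$ for duration, and a universal law for the rescaled time course. A finite network can follow these predictions only over a finite range.

In a branching network [3,4], this range is limited by coalescence, which occurs when several spikes activate the same neuron at once [5]. With all-to-all coupling, the branching description fails at durations of order $\sqrt N$ and sizes of order $N$, as is known rigorously for the closely related SIS epidemic [6]. Zierenberg, Wilting, Priesemann and Levina extended these scales to $N$ and $N^2$ [7]. Their network adjusts every synapse in every time step, using the current activity of the whole population. One can also weaken saturation by changing the neurons, through linear summation of inputs [8] or a cubic nonlinearity, which gives the size cutoff $N^{4/3}$ [9].

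It is less clear what wiring alone can achieve. Topology affects both cutoffs [10] and exponents [11], and hierarchical modular networks can produce broad avalanche distributions through rare, long-lived regions [12]. We know of no static branching network that has been shown to retain the exponents and the time course of the branching process far beyond duration $\sqrt N$.

In this letter, we determine how far static weights can extend branching statistics, up to logarithmic factors. First, we construct a network with weak synapses that approaches the $N^2$ range without adaptation. Second, we show that no static network exceeds order $N^2$. Third, we prove that with unreliable synapses (weights at most $1/2$), the attainable duration is set by the excess of the branching parameter over one. Last, we show that long avalanches need not come with a shifted discriminable interval, the other benefit of compensation in Ref. [7].

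We consider the branching network of Ref. [7] with an arbitrary fixed weight matrix $W=(w^{ij})$. A spike of neuron $j$ at time $t$ activates neuron $i$ at time $t+1$ with probability $w^{ij}$, independently across synapses and times. There is no refractory period, and self-coupling is allowed. An avalanche starts from one uniformly chosen neuron and receives no further input. It has $A_t$ spikes at time $t$, size $S=\sum_tA_t$ and duration $D=\min\{t:A_t=0\}$. We define the branching parameter as

$$m=\sup_{n\ge1}\Big[\frac1N\sum_{i,j}(W^n)^{ij}\Big]^{1/n}.$$

This is the usual parameter when $w^{ij}=m/N$, and the largest eigenvalue when $W$ is symmetric. It never exceeds the largest total input weight of a neuron.

Our target is the full scaling limit of the critical branching process with Poisson offspring. As $T\to\infty$, this process satisfies [2]

$$T\,P(D>T)\to2,\qquad T\,P(S>T^2)\to\sqrt{2/\pi}.\tag{1}$$

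To describe its time course, let $f\ge0$ be Lipschitz with compact support in $[0,\infty)$, and put $A[f]=T^{-2}\sum_tf(t/T)A_t$. Then

$$T\,\mathbb E\big[1-e^{-A[f]}\big]\to v_f(0),\qquad v_f'=\tfrac12v_f^2-f,\tag{2}$$

where $v_f$ vanishes beyond the support of $f$. Equation (2) characterizes the excursions of Feller's diffusion $dX=\sqrt X\,dB$ [13].

A single static network reproduces these statistics on all scales up to nearly $\epsilon N$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon=\epsilon_N$ satisfy $N^{-1/2}\ln^CN\le\epsilon\le1$. For all large $N$ there are static networks with*

$$w^{ij}\le\epsilon/2,\qquad\sum_jw^{ij}\le1+\epsilon,$$

*for which Eqs. (1) and (2) hold along every integer sequence $T=T_N\to\infty$ with $T\le\epsilon N/\ln^CN$. Given $D>T$, the time course $T^{-2}\sum_tA_t\delta_{t/T}$ converges in law, as a random measure, to the same limit as for the branching process.*

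For example, $\epsilon=1/\ln N$ gives vanishing weights, $m\le1+o(1)$, and branching statistics up to size $N^{2-o(1)}$.

The construction avoids coalescence by replacing many fast branching events with a few slow ones. Consider objects that live for a time $\tau$, emit $\mu$ spikes per step and have one successor on average. At activity $A$, they cause jumps of size $\mu$ at a rate of order $A/(\mu\tau)$. The variance per step is thus of order $A\mu/\tau$, which matches the branching process if $\mu\sim\tau$. Far fewer objects are now active, so they rarely collide.

We build these objects from slightly supercritical assemblies, using their metastability [14] (Supplemental Material S1). An avalanche starts among ordinary neurons and, as it grows, passes to ever slower assemblies. Each level is a general branching process, whose diffusion limit is classical [15]. We calibrate the levels so that the limit is the same on and between all their time scales (S2), and then bound the collisions (S3).

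No static network does substantially better.

**Theorem 2.** *Fix $0<c_1\le c_2$. There is a constant $C'=C'(c_1,c_2)$ such that every static network with $N\ge2$ has the following properties.*

*(a) If $c_1\le\sqrt s\,P(S>s)\le c_2$ for all integers $1\le s\le s^*$, then $s^*\le C'N^2$.*

*(b) If $c_1\le t\,P(D>t)\le c_2$ for all integers $1\le t\le d^*$, then $d^*\le C'N$. If also $w^{ij}\le1/2$ and $m\le1+\epsilon$ with $\epsilon\ge0$, then*

$$d^*\le C'\big(\epsilon N+\sqrt{N\ln N}\big).\tag{3}$$

For Eq. (3) we use the relative-entropy method from percolation theory [16,17]. The duration law implies that only about $N/t$ neurons start an avalanche that outlasts $t$ steps. For large $t$, so few lineages cannot distinguish the network from a subcritical one (S4).

Together, the theorems give the cost of long critical avalanches when weights are at most $1/2$. For $m\le1$, no wiring improves on the all-to-all duration cutoff by more than a factor of order $\sqrt{\ln N}$. For $m\le1+N^{-\alpha}$ with $0\le\alpha<1/2$, the best duration cutoff is $N^{1-\alpha+o(1)}$. The compensating weights of Ref. [7] satisfy $Nw_{\rm cc}\approx1+A/(2N)$ at criticality, so they reach total input weight $1+\epsilon$ at $A\approx2\epsilon N$. Static wiring therefore attains the same range on the same synaptic budget, up to logarithms.

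The extended avalanches do not make the mean rate sensitive to weak stimuli. Drive the network of Theorem 1 with Poisson input at rate $h$ per neuron and step, and let $x$ be the largest stationary firing probability. Since $-\ln(1-w^{ij})\le(1+\epsilon)w^{ij}$, Jensen's inequality gives $x\le1-e^{-h-(1+\epsilon)^2x}$, and hence $h\ge x^2/2-3\epsilon x$. Every neuron also fires with probability at least $1-e^{-h}$. For $\epsilon\le0.01$, the inputs that produce mean rates between 10% and 90% thus lie in $[0.002,\ln10]$, whatever the size of the network.

Our results show that coarse-grained avalanche statistics far beyond size $N$ do not by themselves demonstrate adaptation. The example is asymptotic and finely tuned, and some of its neurons have large total output weight. It need not match the branching process from one time step to the next. We leave open the exact logarithmic factor, and whether symmetric weights can reach the same range.

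## References

1. J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).
2. T. E. Harris, *The Theory of Branching Processes* (Springer, 1963).
3. C. Haldeman and J. M. Beggs, Phys. Rev. Lett. **94**, 058101 (2005).
4. O. Kinouchi and M. Copelli, Nat. Phys. **2**, 348 (2006).
5. J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, Phys. Rev. E **101**, 022301 (2020).
6. R. G. Dolgoarshinnykh and S. P. Lalley, J. Appl. Probab. **43**, 892 (2006).
7. J. Zierenberg, J. Wilting, V. Priesemann, and A. Levina, "Tailored ensembles of neural networks optimize sensitivity to stimulus statistics," arXiv:1905.10401; Phys. Rev. Res. **2**, 013115 (2020).
8. S. Azizpour, V. Priesemann, J. Zierenberg, and A. Levina, arXiv:2307.07794.
9. R. Kojima, K. Hosoda, H. Suto, and H. Yamada, arXiv:2611.02396.
10. D. Notarmuzi, A. Flammini, C. Castellano, and F. Radicchi, arXiv:2301.06939.
11. R. Zeraati, V. Buendía, T. A. Engel, and A. Levina, Phys. Rev. Res. **6**, 023131 (2024).
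12. P. Moretti and M. A. Muñoz, Nat. Commun. **4**, 2521 (2013).
13. W. Feller, in *Proc. Second Berkeley Symp. Math. Statist. Probab.* (1951), p. 227.
14. H. Andersson and B. Djehiche, J. Appl. Probab. **35**, 662 (1998).
15. P. J. Green, J. Appl. Probab. **14**, 451 (1977).
16. V. Dewan and S. Muirhead, Probab. Theory Relat. Fields **185**, 41 (2023).
17. T. Hutchcroft, J. Stat. Phys. **189**, 6 (2022).

---

# Supplemental Material

## S1. Slightly supercritical assemblies provide episodes of tunable duration

We first fix the scales. Let $r$ be a large absolute constant and $C=17r+1$. Put

$$\ell=\lceil1/\epsilon\rceil,\quad\nu=\lceil\epsilon^{-2}\ln^2N\rceil,\quad R=\lceil\ln^rN\rceil,\quad t_0=1,\quad t_k=R^k\ell\ \ (k\ge1).$$

Let $K$ be the largest index with $t_K\le N/(R^{16}\ell)$. For large $N$, the assumptions of Theorem 1 give

$$\ell^2\le N/R^{17},\qquad1\le K\le\ln N,\qquad T=o(t_K).$$

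We write $x\lesssim y$ if $x\le y\ln^cN$ for large $N$, uniformly in $k$, with an absolute exponent $c$ that does not depend on $r$. We write $x\approx y$ if this holds in both directions, so that $\nu\approx\ell^2$. Only finitely many exponents occur, and we choose $r$ much larger than all of them. A quantity $\lesssim1/R$ then tends to zero, even after summation over $k$.

A *unit* of level $k\ge1$ consists of a trigger neuron, an assembly of $\nu$ neurons and $F_k$ readout neurons. Its weights are:

- $\epsilon/2$ from the trigger to each assembly neuron;
- $w_k\le\bar w=(1+\epsilon/2)/\nu$ between all assembly neurons, including self-coupling;
- $1/\nu$ from each assembly neuron to each readout neuron.

An *episode* is the activity of an isolated unit after one trigger spike at age $0$. At age $s$, it has $a_s$ assembly spikes and $b_s$ spikes in total. Let $\delta$ be its duration, $\sigma=\sum_sa_s$ and $\beta=\sum_sb_s$. Define

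$$\bar\sigma_k=\mathbb E\sigma,\qquad\tau_k=\frac1{\bar\sigma_k}\sum_s(s+1)\mathbb Ea_s,\qquad\mu_k=\frac{\tau_k\bar\sigma_k^2}{\mathbb E\sigma^2}.\tag{S1}$$

Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma.** *For $1\le k\le K$, one can choose $w_k$ and $F_k$ such that:*

*(i) $P(\delta>jt_k+2)\le2^{-j}$ for all integers $j\ge0$.*

*(ii) $\bar\sigma_k\approx\|\sigma\|_4\approx\ell t_k$ and $\mu_k\approx\tau_k\approx t_k$.*

*(iii) $F_k\lesssim\ell t_k$, $\|\beta\|_2\lesssim t_k^2$ and $\mathbb E\beta=(1+o(1))\mu_k\tau_k$.*

*(iv) If the unit starts instead from one assembly spike, then $\sup_s\mathbb Ea_s\lesssim1$, $\mathbb E\sigma\lesssim t_k$ and $\mathbb E\delta\lesssim R^k$.*

*Proof.* A neuron spikes exactly when a path of successful transmissions reaches it from an initial spike. Survival probabilities are therefore monotone and subadditive in the initial set.

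With assembly weight $w\le\bar w$, an activity $a$ is followed by $a'\sim{\rm Bin}(\nu,p(a))$, where $p(a)=1-(1-w)^a$. From $-\nu\ln(1-\bar w)\le1+\epsilon$ and $1-e^{-y}\le y/(1+y/2)$ we get

$$\nu p(a)\le\frac{(1+\epsilon)a}{1+a/(2\nu)}.\tag{S2}$$

Let $\rho_s$ be the mean active fraction $s$ steps after full activation. By reversing paths, it is also the probability that one spike has descendants after $s$ steps. Jensen's inequality gives $1/\rho_{s+1}\ge(1/\rho_s+1/2)/(1+\epsilon)$. Since $(1+\epsilon)^\ell\le2e$,

$$\rho_s\le11/s\qquad(1\le s\le\ell).\tag{S3}$$

*Choice of $w_k$.* Put $a^*=\lfloor\epsilon\nu/8\rfloor$ and $\theta=\epsilon/4$. For $w=\bar w$ and $a\le a^*$, we have $\nu p(a)\ge(1+\epsilon/2)(1-\epsilon/8)a$. Also $1-e^{-\theta}\ge(1-\epsilon/8)\theta$. Hence, for every $a$,

$$\mathbb E[e^{-\theta a'}\mid a]\le e^{-\theta\min(a,a^*)}\le e^{-\theta a}+e^{-\theta a^*}.$$

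A fully active assembly thus dies within $N$ steps with probability at most $(N+1)e^{-\theta a^*}\to0$. For $w=0$ it dies at once. By continuity, we can choose $w_k$ such that it survives $t_k$ steps with probability exactly $1/2$. The Markov property and monotonicity give (i).

*Upper bound on $\sigma$.* Equation (S2) and $e^\epsilon-1\le\epsilon(1+\epsilon)$ show that $\mathbb E[e^{\epsilon a'}\mid a]$ is at most $e^{\epsilon a}$ when $a\ge6\epsilon\nu$, and at most $e^{24\epsilon^2\nu}$ otherwise. In an episode, $\mathbb Ee^{\epsilon a_1}\le e^{\epsilon^2\nu}$, so $\mathbb Ee^{\epsilon a_s}\le se^{24\epsilon^2\nu}$. This implies $\|a_s\|_8\le(24\epsilon^2\nu+\ln s+8)/\epsilon$. With (i),

$$\|\sigma\|_4\le\sum_{s\ge1}\|a_s\|_8\,P(a_s>0)^{1/8}\lesssim\ell t_k.$$

*Lower bound on $\sigma$.* Let $H(a)$ be the probability of surviving $t_k-\ell$ steps from $a$ spikes. Starting from full activation, subadditivity and Eq. (S3) give

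$$\tfrac12=\mathbb EH(a_\ell)\le\Big(1+\frac{11\nu}{\ell a^*}\Big)H(a^*)\le100\,H(a^*).$$

In an episode, $a_1\ge a^*$ with probability tending to one. Hence $P(a_s>0)$ is bounded below by a positive constant for $1\le s\le t_k/2$.

From $0<a\le\ell/22$, the assembly dies within $\ell$ steps with probability at least $1/2$, by Eq. (S3). It therefore spends on average at most $2\ell=o(t_k)$ steps at such activities. It follows that

$$\sum_{t_k/4<s\le t_k/2}\mathbb Ea_s\ge c'\ell t_k$$

for a constant $c'>0$. This gives $\bar\sigma_k\gtrsim\ell t_k$ and $\tau_k\gtrsim t_k$. Since $\tau_k\le\mathbb E[\delta\sigma]/\bar\sigma_k\lesssim t_k$, we obtain (ii).

*Choice of $F_k$.* The mean number $e_k$ of spikes of one readout neuron lies between $\bar\sigma_k/(2\nu)$ and $\bar\sigma_k/\nu$. Set $F_k=\lceil\mu_k\tau_k/e_k\rceil\lesssim\ell t_k$. Then $\mathbb E\beta=1+\bar\sigma_k+F_ke_k$, and $\bar\sigma_k\lesssim t_k^2/R$. Given the assembly activity, the readout spikes are independent Bernoulli variables with total mean at most $F_k\sigma/\nu$. These facts give (iii).

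*Start from one assembly spike.* For $s\le2\ell$, we have $\mathbb Ea_s\le(1+\epsilon)^{2\ell}\le4e^2$. For larger $s$, we separate the first and the last $\ell$ steps and find

$$\mathbb Ea_s\le\nu\rho_\ell^2\,2^{-\lfloor(s-2\ell)/t_k\rfloor},\qquad\nu\rho_\ell^2\lesssim1.$$

In the same way, $\mathbb E\delta\le2+11(1+\ln\ell)+2\rho_\ell t_k\lesssim R^k$. This proves (iv). ∎

## S2. A hierarchy of units follows the branching process when collisions are ignored

We now wire the network. Level $k$, for $1\le k\le K$, contains

$$n_k=\lceil N/(R^2\ell t_k)\rceil\ge R^{14}$$

units, which use $\lesssim N/R^2$ neurons. The remaining $n_0=(1-o(1))N$ neurons form level $0$. Each of these is a unit that serves as its own trigger and assembly. Its episode is a single spike, so $a_0=b_0=1$ and $\bar\sigma_0=\tau_0=\mu_0=1$.

Put $\gamma_k=R^{-3}t_k/t_{k+1}$. Every assembly neuron of level $k$ projects to every trigger of levels $k$ and $k+1$ with weight $1-e^{-\lambda}$, where, respectively,

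$$\lambda=\frac{1-\gamma_k}{\bar\sigma_kn_k},\qquad\lambda=\frac{\gamma_k\mu_k}{\bar\sigma_k\mu_{k+1}n_{k+1}}.\tag{S4}$$

The second projection is omitted for $k=K$.

This network satisfies the constraints of Theorem 1. All weights are at most $\epsilon/2$ for large $N$. The total input weight is at most $1$ for level-0 and readout neurons, and at most $1+\epsilon$ for the other assembly neurons. A trigger of level $k\ge1$ receives at most $\nu/\bar\sigma_k\lesssim1/R$ from its own level. From the level below it receives $\lesssim R^{-5}$ if $k\ge2$, and at most $N\gamma_0/(\mu_1n_1)\lesssim R^{-2}$ if $k=1$.

We first analyze a *free process*, in which episodes do not interact. Each assembly spike sends a Poisson($\lambda$) number of signals along each synapse in Eq. (S4). One step later, each signal starts an episode in a fresh copy of its target unit. The total activity is denoted $Z_t$.

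We study the functional $\Phi(Z)=1-\exp[-\sum_t\phi(t)Z_t]$ in two cases:

- *Time course:* $\phi(t)=f(t/T)/T^2$.
- *Duration:* $\phi(t)=0$ for $t<T$ and $\phi(t)=\infty$ otherwise, with $0\cdot\infty=0$. Then $\Phi$ indicates a duration above $T$.

Let $\mu_kx_k(t)$ be the mean of $\Phi$ for a level-$k$ episode started at time $t$, together with its descendants. For $k<K$, the Poisson formula gives

$$x_k=G_k\big[(1-\gamma_k)x_k+\gamma_kx_{k+1}\big],\tag{S5}$$

where

$$G_k[V](t)=\frac{\mathbb E[1-e^{-y}]}{\mu_k},\qquad y=\sum_s\phi(t+s)b_s+\frac{\mu_k}{\bar\sigma_k}\sum_sa_sV(t+s+1).$$

The right side of Eq. (S5) uses $x_k$ and $x_{k+1}$ only at later times, which allows backward induction.

Only levels that are fast compared with $T$ matter. The following estimates hold for any sequence $T\to\infty$ with $T\le t_K$. Let $J$ be the largest $k\ge1$ with $Rt_k\le T$, or $J=0$ if there is none. Then $J<K$ and $T<Rt_{J+1}$. Since $\gamma_J/\tau_J\lesssim R^{-3}/t_{J+1}$,

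$$\gamma_J\Big(\frac1{\mu_{J+1}}+\frac1T\Big)=o(\tau_J/T^2).\tag{S6}$$

For $k\le J$, the relative errors $\lesssim t_k/T$ that appear below vanish uniformly. For $k\ge1$ this follows from $t_k/T\le1/R$. For $k=0$ the episode is deterministic, so no factor $\ln N$ arises. We write $1-e^{-y}=y-\psi(y)$, where $\psi$ is increasing and convex, with $\psi'(y)\le y$ and $|\psi(y)-y^2/2|\le y^3/6$.

*Time course.* Let $v=v_f$, which is bounded and has a bounded Lipschitz derivative. Take $V(t)=v(t/T)/T$. Taylor expansion gives

$$\mathbb Ey=\mu_kV(t)+\frac{\mu_k\tau_kv'+f\,\mathbb E\beta}{T^2}+O\Big(\frac{\mathbb E[\delta\beta+\mu_k\delta^2\sigma/\bar\sigma_k]}{T^3}\Big),$$

with $v'$ and $f$ evaluated at $t/T$. By the Lemma, the remainder is $\lesssim t_k^3/T^3$.

For $y_0=\mu_kV(t)\sigma/\bar\sigma_k$, the Lemma also gives $\|y_0\|_3\lesssim t_k/T$ and $\|y-y_0\|_2\lesssim t_k^2/T^2$. Up to an error $\lesssim t_k^3/T^3$, therefore, $\mathbb E\psi(y)$ equals

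$$\tfrac12\mathbb Ey_0^2=\frac{\mu_k\tau_kv^2}{2T^2},$$

where we used Eq. (S1). By (iii), all three terms of order $T^{-2}$ carry the same factor $\mu_k\tau_k$, and they cancel because $v'+f-v^2/2=0$. Thus, uniformly in $t$ and $k\le J$,

$$G_k[V](t)=V(t)+o(\tau_k/T^2).\tag{S7}$$

These errors remain small when accumulated over time. Let $\zeta_k$ have the law $P(\zeta_k=s+1)=\mathbb Ea_s/\bar\sigma_k$. Then $\mathbb E\zeta_k=\tau_k$ and $\mathbb E\zeta_k^2\lesssim t_k^2$, so $\mathbb E\min(\zeta_k,T)\ge\tau_k/2$. Put $\Delta(t)=\max_{k\le J}|x_k(t)-V(t)|$. The function $1-e^{-y}$ is 1-Lipschitz and $x_{J+1}\le1/\mu_{J+1}$. Equations (S5)–(S7) therefore give

$$|x_k(t)-V(t)|\le\mathbb E\Delta(t+\zeta_k)+\eta_N\tau_k/T^2,\qquad\eta_N\to0.$$

If $f$ vanishes on $[L,\infty)$ with $L\ge1$, then $\Delta(t)=0$ for $t\ge LT$. Backward induction yields $\Delta(t)\le2\eta_N(2LT-t)_+/T^2$. In particular,

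$$Tx_0(0)\to v_f(0).\tag{S8}$$

*Duration.* Fix $0<\eta<1/4$, and put $\omega=2+\eta$ and $B=T/\ln^2T$. Let $V$ solve

$$V'=\kappa V,\qquad\kappa=\min(V/\omega,1/B),\qquad V(0)=\frac\omega{(1-\eta)T}.$$

Thus $V(t)=\omega/[(1-\eta)T-t]$ until $t=(1-\eta)T-B$, and afterwards $V$ grows exponentially at rate $1/B$. We claim that $x_k\le V$ for $k\le J$. For $t\ge(1-\eta/2)T$, this holds because $V(t)\ge1\ge x_k(t)$.

For earlier $t$, assume the claim at all later times. Episodes that themselves last until $T$ contribute at most $P(\delta>\eta T/2)/\mu_k\lesssim t_k^3/T^4$ to $x_k(t)$. For $k=J$, the next level contributes at most $\gamma_J/\mu_{J+1}$. Both terms are $o(\tau_k/T^2)$. As $V$ is increasing,

$$x_k(t)\le\mathbb EV(t+\zeta_k)-\frac1{\mu_k}\mathbb E\psi\big(\mu_kV(t)\sigma/\bar\sigma_k\big)+o(\tau_k/T^2).$$

We estimate both terms, with $V$ and $\kappa$ evaluated at $t$. Errors $\lesssim t_k/B$ vanish for the same reasons as those $\lesssim t_k/T$. We have $V'(t+s)\le\kappa Ve^{2s/B}$, and (i) and (ii) give $\mathbb E[\zeta_k^2e^{2\zeta_k/B}]\lesssim t_k^2$. Hence

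$$\mathbb EV(t+\zeta_k)\le V+(1+o(1))\tau_k\kappa V.$$

Since $\omega\kappa\le V$ and $\kappa\le1/B$, convexity of $\psi$ gives

$$\frac1{\mu_k}\mathbb E\psi\Big(\frac{\mu_kV\sigma}{\bar\sigma_k}\Big)\ge\frac V{\omega\kappa\mu_k}\mathbb E\psi\Big(\frac{\omega\kappa\mu_k\sigma}{\bar\sigma_k}\Big)=\Big(\frac\omega2-o(1)\Big)\tau_k\kappa V.$$

Because $\omega/2>1$ and $\kappa V\ge T^{-2}$, we obtain $x_k(t)\le V(t)$. This proves the claim, and letting $\eta\to0$ gives

$$\limsup Tx_0(0)\le2.\tag{S9}$$

For the slow levels $k>J$, we simply use $x_k\le1/\mu_k$. Altogether,

$$x_k(t)\lesssim R/T\qquad(0\le k\le K).\tag{S10}$$

This holds for all $t$ in the time-course case, and for $t\le T/2$ in the duration case.

## S3. Collisions and the choice of the seed do not change the limit

We first show that seeds outside level $0$ contribute $o(1/T)$ to $\mathbb E\Phi(Z)$ in both cases. A readout seed gives $\Phi\le\phi(0)=O(T^{-2})$. The triggers of level $k\ge1$ contribute $(n_k/N)\mu_kx_k(0)\lesssim1/(RT)$.

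For an assembly seed, the first episode is the one in part (iv) of the Lemma. It has $\mathbb Eb_s\lesssim1+F_k/\nu\lesssim R^k$. Splitting according to its duration, we find

$$\mathbb E\Phi\le P(\delta>T/2)+\sum_{s<T/2}\phi(s)\mathbb Eb_s+\frac{\mu_k\,\mathbb E\sigma}{\bar\sigma_k}\max_{j,\ t\le T/2}x_j(t)\lesssim\frac{R^{k+1}}T.$$

Such a seed has probability $n_k\nu/N\lesssim R^{-k-2}$, so its contribution is again $\lesssim1/(RT)$.

Next, we couple the network to the free process. Order the episodes by starting time, breaking ties by genealogy. An episode of level $k\ge1$ *collides* if an earlier one used the same unit. An episode of level $0$ collides if an earlier one uses the same neuron in the same time step. An episode is *clean* if neither it nor any ancestor collides.

Select the seed spike. At each later time and for each neuron, select one of the free spikes at that neuron that were caused by a selected spike, if there are any. Prefer a clean spike, of which there is at most one. The selection depends only on the past, so the selected spikes have the law of the network. By induction, every clean spike is selected. Thus

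$$Z_t^{\rm clean}\le A_t\le Z_t.$$

The future of an episode is independent of whether it collides, and $\Phi$ is subadditive. In the time-course case, Eq. (S10) therefore gives

$$0\le\mathbb E\Phi(Z)-\mathbb E\Phi(A)\lesssim\frac RT\sum_{k=0}^K\mu_kI_k,\tag{S11}$$

where $I_k$ is the mean number of colliding episodes of level $k$. We need this bound only for a seed in level $0$. Given the genealogy, the episodes are placed independently and uniformly on the units of their level.

The level-0 activity $Z^0_t$ is a Poisson branching process with mean offspring $1-\gamma_0$. Induction gives $\mathbb E[Z^0_t(Z^0_t-1)]\le t(1-\gamma_0)^t$, so

$$I_0\le\frac1{\gamma_0^2n_0}=\frac{R^8\ell^2}{n_0}\le2R^{-9}.$$

For $k\ge1$, we have $I_k\le\mathbb EY_k^2/n_k$, where $Y_k$ counts all level-$k$ episodes. A level-$j$ episode has on average $1-\gamma_j$ children at level $j$ and $\gamma_j\mu_j/\mu_{j+1}$ children at level $j+1$. For $j\le k$, its family therefore contains on average $\mu_j/(\gamma_k\mu_k)$ episodes of level $k$. In particular, $\mathbb EY_j=1/(\gamma_j\mu_j)$.

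Let $M_j$ be the sum of $\mu$ over the children of a level-$j$ episode. The Poisson second moment gives

$$\mathbb EM_j^2\le\mu_j\tau_j+\mu_j^2+\gamma_j\mu_j\mu_{j+1}\lesssim\mu_jt_j,$$

with the third term absent for $j=K$. Reveal the children of one episode at a time. The conditional mean of $Y_k$ is a martingale, and an episode of level $j\le k$ contributes variance at most $\mathbb EM_j^2/(\gamma_k\mu_k)^2$. Hence

$$\mathbb EY_k^2\lesssim\frac1{(\gamma_k\mu_k)^2}\Big(1+\sum_{j\le k}\frac{t_j}{\gamma_j}\Big)\lesssim\frac{R^{12}}{\mu_k}.$$

As $n_k\ge R^{14}$, we get $\mu_kI_k\lesssim R^{-2}$, and the difference in Eq. (S11) is $o(1/T)$. Equation (S8) now proves Eq. (2) for the network. Equation (S9) and $A\le Z$ give $\limsup TP(D>T)\le2$.

The remaining statements of Theorem 1 follow from these two.

*Duration.* Let $g=\theta g_0$, where $g_0$ is Lipschitz, positive on $(1,2)$ and zero elsewhere. Then $1-e^{-A[g]}\le\mathbf 1\{D>T\}$. For $1<x<2$, we have $v_g(x)\to\infty$ as $\theta\to\infty$, while $v_g'\le v_g^2/2$ implies $1/v_g(0)\le1/v_g(x)+x/2$. Letting $\theta\to\infty$ and then $x\to1$ gives $\liminf TP(D>T)\ge2$.

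*Size.* Let $f=\theta$ on $[0,L]$, falling linearly to zero at $L+1$, with $L$ an integer. Then $A[f]=\theta S/T^2$ unless $D>LT$. Since $LT\le t_K$ for large $N$, this event has probability $(2+o(1))/(LT)$. Moreover, $v_f(0)\to\sqrt{2\theta}$ as $L\to\infty$. For every $\theta>0$, therefore,

$$\int_0^\infty e^{-\theta x}\,TP(S>xT^2)\,dx=\frac T\theta\,\mathbb E\big[1-e^{-\theta S/T^2}\big]\to\sqrt{2/\theta}.$$

The limit is the Laplace transform of $\sqrt{2/(\pi x)}$. The continuity theorem for Laplace transforms and monotonicity in $x$ give $TP(S>xT^2)\to\sqrt{2/(\pi x)}$.

*Conditioned time course.* With $g$ as above, $\mathbf 1\{D>T\}-(1-e^{-A[g]})$ is nonnegative. Its mean, multiplied by $T$, tends to $2-v_g(0)$, which vanishes as $\theta\to\infty$. Consequently,

$$\mathbb E\big[e^{-A[f]}\mid D>T\big]\to\tfrac12\lim_{\theta\to\infty}\big[v_{f+g}(0)-v_f(0)\big].$$

The same computation applies to the branching process. These Laplace functionals determine the limiting random measure. No mass escapes to late times, because $P(D>LT\mid D>T)\to1/L$. This completes the proof of Theorem 1. ∎

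## S4. Static weights cannot extend the power laws further

We prove Theorem 2 by comparison with a start from the fully active network, denoted $P_{\rm all}$. This process is the union of the avalanches of all $N$ seeds, and it dominates every other start.

*Sizes.* For $s\le s^*$, the assumed tail gives $\mathbb E\min(S,s)\le1+2c_2\sqrt s$. By subadditivity,

$$P_{\rm all}(S>s)\le\frac{N(1+2c_2\sqrt s)}s.$$

Choose $s_0=O(N^2)$ such that the right side is at most $1/2$. If $s^*<s_0$, we are done. Otherwise, apply the Markov property at the step in which the cumulative spike count first exceeds $s$. This gives $P(S>s+s_0)\le P(S>s)/2$. Whenever $js_0\le s^*$, we thus have $c_1/\sqrt j\le c_22^{1-j}$. This bounds $j$ by a constant and proves (a).

*Durations.* Let $Q(t)=P_{\rm all}(D>t)$. The Markov property gives $P(D>jt)\le P(D>t)Q(t)^{j-1}$. If $Q(t)\le1/2$ and $jt\le d^*$, then $c_1/j\le c_22^{1-j}$. Therefore

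$$Q(t)\le\tfrac12\quad\Longrightarrow\quad d^*=O(t).\tag{S12}$$

For $t\le d^*$, we have $Q(t)\le NP(D>t)\le c_2N/t$. This proves $d^*=O(N)$.

For Eq. (3), we may now assume that $N$ is large and $\epsilon\le1/16$. Take $t=\lceil\Lambda(\epsilon N+\sqrt{N\ln N})\rceil$ with a large constant $\Lambda$. If $t>d^*$ we are done, so let $t\le d^*$.

Let $\xi_s$ be the set of neurons that, if active at time $-s$, would have a descendant at time $0$. Then

$$\mathbb E|\xi_s|=NP(D>s),\qquad P(\xi_s\ne\emptyset)=Q(s).$$

The sets $\xi_s$ form a Markov chain. Given $\xi_s$, each neuron $j$ belongs to $\xi_{s+1}$ independently, with probability

$$p_j=1-e^{-u_j},\qquad u_j=-\sum_{i\in\xi_s}\ln(1-w^{ij}).$$

Put $q=4(\epsilon+\ln N/t)\le1/2$. Define a second law $\tilde P$ by replacing each weight $w$ with $\tilde w=1-(1-w)^{1-q}$ in the steps from $\xi_t$ to $\xi_{2t}$. Because $w\le1/2$, we have $w-\tilde w\ge(1-w)qw\ge qw/2$. Counting paths and using $m\le1+\epsilon$,

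$$\tilde P(\xi_{2t}\ne\emptyset)\le(1-q/2)^t\sum_{i,j}(W^t)^{ij}\le Ne^{\epsilon t-qt/2}=e^{-qt/4}.$$

The two laws are nevertheless close in relative entropy. The modified probabilities are $\tilde p_j=1-e^{-(1-q)u_j}$. If $u_j=0$, neuron $j$ contributes nothing. Otherwise it contributes at most

$$\frac{(p_j-\tilde p_j)^2}{\tilde p_j(1-\tilde p_j)}\le\frac{q^2u_j^2}{e^{u_j/2}-1}\le4q^2p_j,$$

where the last step uses $(e^{u/2}-1)(1-e^{-u})\ge4\sinh^2(u/4)\ge u^2/4$. By the chain rule,

$${\rm KL}(P\|\tilde P)\le4q^2\sum_{s=t+1}^{2t}\mathbb E|\xi_s|\le4c_2q^2N.$$

Every event $E$ satisfies $P(E)\ln[1/\tilde P(E)]\le{\rm KL}(P\|\tilde P)+\ln2$. For $E=\{\xi_{2t}\ne\emptyset\}$, this gives

$$Q(2t)\le\frac{\ln2}{\ln N}+64c_2\Big(\frac{\epsilon N}t+\frac{N\ln N}{t^2}\Big).$$

The right side is at most $1/2$ once $\Lambda$ is large enough in terms of $c_2$. Equation (S12) then proves Eq. (3). ∎
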